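# Scale-Invariant Sparse Principal Component Analysis under an Arbitrary Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a minimax theory for sparse principal component analysis (PCA) of a rank correlation matrix when the margins are continuous and the copula is arbitrary. Let $n$ be the sample size, $d$ the dimension and $s$ the sparsity. For fixed eigenvalue parameters and $d\ge s^{1+a}$ with $a>0$, we prove three results. (i) The minimax risk remains of constant order until $n$ is of order $s\log s\log d$, and then drops to the Gaussian rate $s\log d/n$. (ii) If the nonzero loadings have magnitude at least $b$, selecting them with error probability $\alpha$ takes order $s\log s\log d+\{s\log(1/\alpha)+\log d\}/b^2$ observations. This is at least of order $s^2$, even with unlimited computation. (iii) The Copula Component Analysis (COCA) estimator of Han and Liu attains both limits. At $\alpha=1/d$, a polynomial time algorithm is also optimal for selection.

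## 1 Introduction

In this paper we determine how much of the theory of sparse PCA survives when the distributional model is removed. Our starting point is COCA (Han and Liu, 2014), which maximizes the quadratic form of a transformed Spearman's rho matrix over $s$-sparse unit vectors. It was designed to be scale-invariant and insensitive to modeling assumptions. Its analysis assumes the nonparanormal model, in which the margins are free and the copula is Gaussian.

Han and Liu bounded the squared error by order $s^2\log d/n$ and asked whether COCA is optimal when $s$ grows. They obtained order $s\log d/n$ under a sign subgaussian condition, which Mitra and Zhang (2014) showed to be unnecessary for Gaussian copulas. This is the Gaussian minimax rate (Vu and Lei, 2012; Cai et al., 2013). Related results for elliptical copulas are in Han and Liu (2017).

All these fast rates rely on light tails of linear combinations of the variables. Ranking does not provide such tails. It bounds each coordinate, but an $s$-sparse unit combination of standardized ranks can still be of order $\sqrt s$ with probability $1/s$. We show that such events affect three statistical questions in different ways. For fixed eigenvalue parameters, fixed $\alpha$ and $d\ge s^{1+a}$, the orders are as follows.

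| | Gaussian copula | Arbitrary copula |
|---|---|---|
| Sample size for nontrivial estimation | $s\log d$ | $s\log s\log d$ |
| Risk beyond that sample size | $s\log d/n$ | $s\log d/n$ |
| Sample size for feature selection | at most $(b^{-2}+s/b)\log d$ | $s\log s\log d+(s+\log d)/b^2$ |

Every entry in the last column is a lower bound for all procedures and is attained by COCA. For estimation we also find the exact dependence on the leading eigenvalue and the eigengap.

In the Gaussian spiked model with equal loadings, selection is possible from order $s\log d$ observations (Amini and Wainwright, 2009), and $s^2$ is believed to be a computational barrier (Berthet and Rigollet, 2013). Under an arbitrary copula, $s^2$ is an information barrier.

The closest technical work concerns restricted isometries. Following Rudelson and Vershynin (2008) and Haviv and Regev (2017), Brugiapaglia et al. (2020) controlled sparse quadratic forms of bounded vectors from order $s\log^2s\log d$ samples. Burstein et al. (2026) removed one logarithm for subsampled unitary matrices by entropic descent. Błasiok et al. (2019) showed, by counting subspaces, that subsampled Walsh matrices need the remaining factor $\log s$. Our work relates to these papers in three ways.

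(i) Our Lemma A.2 is a bound of the same kind as that of Burstein et al., and it also uses a descent in relative entropy. We prove it because we need a general covariance and explicit dependence on the accuracy. We do not claim its logarithmic factors as new.

(ii) We borrow the subspace count of Błasiok et al. Their system has no eigengap, because all cosets of a subspace give the same eigenvalue. We break this tie with totally singular subspaces of quadrics, and obtain a lower bound for every estimator.

(iii) The Gaussian rate beyond the threshold and the quadratic cost of selection do not follow from a restricted isometry bound. The latter comes from a separate construction.

Section 2 reviews the background, and Section 3 defines the models and estimators. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Background

We write $\boldsymbol v_I$ and $\mathbf M_{IJ}$ for subvectors and submatrices, and $\circ$ for the entrywise product. The spectral, Frobenius and maximum entry norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. Put $\|\mathbf M\|_{(k)}:=\max_{|T|\le k}\|\mathbf M_{TT}\|_2$. For unit vectors, $\sin\angle(\boldsymbol u,\boldsymbol v):=\{1-\langle\boldsymbol u,\boldsymbol v\rangle^2\}^{1/2}$. Relative entropy is denoted by $\mathrm{KL}$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Throughout, $n,d\ge3$.

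### 2.1 Spearman's rho Correlation Matrices

Let $\boldsymbol X\in\mathbb R^d$ have continuous marginal distribution functions $F_j$, and set $U_j:=\sqrt3\{2F_j(X_j)-1\}$. The population Spearman's rho matrix is $\mathbf O:=\mathbb E\boldsymbol U\boldsymbol U^T$. Given independent copies $\boldsymbol x_1,\dots,\boldsymbol x_n$ of $\boldsymbol X$, let $\widehat{\mathbf O}$ be the sample correlation matrix of the column ranks. With $\psi(x):=2\sin(\pi x/6)$ applied entrywise, define
$$\mathbf R:=\psi(\mathbf O),\qquad\widehat{\mathbf R}:=\psi(\widehat{\mathbf O}),\qquad\boldsymbol\Gamma:=\widehat{\mathbf R}-\mathbf R.$$
These matrices are invariant under strictly increasing marginal transformations.

### 2.2 The Nonparanormal Distribution

The vector $\boldsymbol X$ is nonparanormal if such transformations turn it into $N_d(\mathbf 0,\boldsymbol\Sigma^0)$ for a correlation matrix $\boldsymbol\Sigma^0$. In that case $\mathbf R=\boldsymbol\Sigma^0$. Thus $\mathbf R$ extends the latent correlation matrix to every copula. In general it need not be positive semidefinite.

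## 3 Methods

### 3.1 Models

Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $\mathbf R$. Let $\boldsymbol\theta$ be its leading unit eigenvector, with support $S$. For $1\le\lambda\le s\le d$ and $0<\Delta\le\lambda$, define
$$\mathcal M(s,\lambda,\Delta):=\{\text{laws with continuous margins}:\ |S|\le s,\ \lambda_1\le\lambda,\ \lambda_1-\lambda_2\ge\Delta\}.$$
The restriction $\lambda\le s$ costs nothing, since $\lambda_1\le\|\boldsymbol\theta\|_1^2\le s$. For feature selection we use the submodel $\mathcal M_b(s,\lambda,\Delta)$ in which $|S|=s$ and $\min_{j\in S}|\theta_j|\ge b$, where $0<b\le s^{-1/2}$.

We write $C'$ for constants depending only on $(\lambda,\Delta)$, and set
$$H:=\log(ed/s),\qquad L:=\log(es/\lambda).$$

The COCA estimator is any
$$\widetilde{\boldsymbol\theta}\in\arg\max\{\boldsymbol v^T\widehat{\mathbf R}\boldsymbol v:\ \|\boldsymbol v\|_2=1,\ \|\boldsymbol v\|_0\le s\}.\tag{3.1}$$

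### 3.2 Algorithm

As a polynomial time substitute for (3.1), we use the truncated power method (Yuan and Zhang, 2013), started from the relaxation of d'Aspremont et al. (2007). This initialization was suggested by Han and Liu (2014); see also Wang et al. (2014).

Set $\gamma:=\Delta/(16\lambda)$ and $k:=\lceil s(1+\gamma^{-2})\rceil$. Let $\mathrm{TRC}$ keep the $k$ entries of largest magnitude and set the others to zero.

1. Maximize $\mathrm{Tr}(\widehat{\mathbf R}\mathbf Y)$ subject to $\mathbf Y\succeq0$, $\mathrm{Tr}\,\mathbf Y=1$ and $\sum_{j,l}|Y_{jl}|\le s$. Apply $\mathrm{TRC}$ to a leading eigenvector of the solution and normalize, obtaining $\boldsymbol v_0$.
2. For $\lceil\gamma^{-1}\log n\rceil$ steps, let $\boldsymbol v_{i+1}$ be the normalization of $\mathrm{TRC}\{(\widehat{\mathbf R}+\lambda\mathbf I)\boldsymbol v_i\}$.
3. Output the last iterate $\breve{\boldsymbol\theta}$.

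## 4 Theoretical Properties

### 4.1 Rank-based Correlation Matrix Estimation

The first lemma separates the error in all sparse directions from the error along $\boldsymbol\theta$. Only the former contains $L$.

**Lemma 4.1.** Let the model $\mathcal M(s,\lambda,\Delta)$ hold, $t\ge1$ and $\lambda n\ge s(LH+t)$. With probability at least $1-Ce^{-t}$, for all $T\supseteq S$ with $|T|\le2s$,
$$\|\boldsymbol\Gamma\|_{(2s)}^2\le C\lambda s(LH+t)/n,\tag{4.1}$$
$$\|(\boldsymbol\Gamma\boldsymbol\theta)_T\|_2^2\le C\lambda s(H+t)/n.\tag{4.2}$$
If also $\lambda n\ge s\log d$, then on the same event
$$\|(\boldsymbol\Gamma\boldsymbol\theta)_T\|_2^2\le C\lambda(st+|T\setminus S|\log d)/n.\tag{4.3}$$

*Proof.* See Section B.1. □

### 4.2 Parameter Estimation

**Theorem 4.2.** Let the model $\mathcal M(s,\lambda,\Delta)$ hold and $n\ge C\lambda sLH/\Delta^2$. For every $t\ge1$, with probability at least $1-Ce^{-t}$,
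$$\sin^2\angle(\widetilde{\boldsymbol\theta},\boldsymbol\theta)\le C\frac{\lambda s(H+t)}{n\Delta^2}.$$
Consequently, $\mathbb E\sin^2\angle(\widetilde{\boldsymbol\theta},\boldsymbol\theta)\le C\lambda sH/(n\Delta^2)$.

*Proof.* Equation (4.1) is used only to preserve the eigengap, and (4.2) determines the error. See Section B.2. □

Define the minimax risk
$$\mathfrak R_n:=\inf_{\widehat{\boldsymbol\theta}}\sup_{\mathcal M(s,\lambda,\Delta)}\mathbb E\sin^2\angle(\widehat{\boldsymbol\theta},\boldsymbol\theta),$$
where the infimum is over all estimators, rank-based or not.

**Theorem 4.3.** Suppose $32\le\lambda\le s\le d/8$ and $\Delta\le c\lambda$. Then
$$\mathfrak R_n\ge c\min\Big\{1,\frac{\lambda sH}{n\Delta^2}\Big\}.$$
Moreover, $\mathfrak R_n\ge c$ whenever $n\le c\lambda sH\min(L,H)/\Delta^2$.

*Proof.* The first bound uses Gaussian laws. For the second, we hide the principal component in one of many overlapping rare events. See Section B.3. □

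If $d\ge s^{1+a}$, then $H\ge\min(1,a)L$, so the two theorems match.

**Corollary 4.1.** Under the conditions of Theorem 4.3, let $d\ge s^{1+a}$ and $n_0:=\lambda sLH/\Delta^2$. Then, with $c_a>0$ depending only on $a$,
$$\mathfrak R_n\asymp\begin{cases}1,&n\le c_an_0,\\[2pt]\dfrac{\lambda s\log(ed/s)}{n\Delta^2},&n\ge Cn_0.\end{cases}$$

In particular, the risk falls from order $1$ to order $1/L$ while $n$ grows by only a constant factor.

### 4.3 Feature Selection

**Theorem 4.4.** Let the model $\mathcal M_b(s,\lambda,\Delta)$ hold and $0<\alpha\le1/2$. Then $\mathbb P\{\mathrm{supp}(\widetilde{\boldsymbol\theta})\ne S\}\le\alpha$ provided that
$$n\ge\frac{C\lambda}{\Delta^2}\Big\{sLH+\frac{s\log(1/\alpha)+\log d}{b^2}\Big\}.$$

*Proof.* We compare the cost of omitting a variable with (4.3). See Section B.2. □

Let $n^*(\alpha)$ be the smallest sample size at which some procedure recovers $S$ with error probability at most $\alpha$ throughout $\mathcal M_b(s,\lambda,\Delta)$.

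**Theorem 4.5.** Suppose $\lambda\ge2$, $32\le s\le d/8$, $\Delta\le c$, $b\le1/(100\sqrt s)$ and $\alpha\le1/16$. Then
$$n^*(\alpha)\ge\frac c{\Delta^2}\Big\{sH\min(\log s,H)+\frac{s\log(1/\alpha)+\log d}{b^2}\Big\}.$$
The term $\log d/(\Delta^2b^2)$ is necessary even for Gaussian data.

*Proof.* We construct two laws with different supports that differ only in the probabilities of two rare mixture components. See Section B.4. □

**Corollary 4.2.** Under the conditions of Theorem 4.5, let $d\ge s^{1+a}$. With constants depending only on $(a,\lambda)$,
$$n^*(\alpha)\asymp\frac1{\Delta^2}\Big\{s\log s\log d+\frac{s\log(1/\alpha)+\log d}{b^2}\Big\},$$
and COCA attains this order.

The next theorem shows that the term $s/b^2$ is caused by the copula. It does not arise merely from allowing a general correlation matrix.

**Theorem 4.6.** Let the model $\mathcal M_b(s,\lambda,\Delta)$ hold with $\boldsymbol X$ nonparanormal. If $n\ge C'(b^{-2}+s/b)\log d$, then $\mathbb P\{\mathrm{supp}(\widetilde{\boldsymbol\theta})\ne S\}\le1/d$.

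*Proof.* See Section B.5. □

For $b\le1/s$ and fixed $(\lambda,\Delta)$, this has the optimal order $\log d/b^2$. The condition in Corollary 4.2 of Han and Liu (2014) has order $s^2\log d/b^2$.

### 4.4 Discussion on the Attainability of the Optimum

**Theorem 4.7.** Let the model $\mathcal M(s,\lambda,\Delta)$ hold and $n\ge C's^2\log d$. With probability at least $1-1/d$,
$$\sin^2\angle(\breve{\boldsymbol\theta},\boldsymbol\theta)\le C's\log d/n.$$
If $\mathcal M_b(s,\lambda,\Delta)$ holds and $n\ge C's\log d/b^2$, then on this event the $s$ entries of $\breve{\boldsymbol\theta}$ of largest magnitude are indexed by $S$.

*Proof.* See Section B.6. □

By Theorem 4.5, every procedure needs order $s\log d/b^2$ observations when $\alpha=1/d$. For fixed $(\lambda,\Delta)$, selection at this confidence level therefore has no gap between its statistical and polynomial time sample complexities.

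## 5 Conclusion

We have studied COCA without a copula model. Our findings are: (i) it keeps the Gaussian rate of convergence; (ii) the sample size at which this rate begins is larger by an unavoidable factor $\log(es/\lambda)$; (iii) feature selection requires a sample size at least quadratic in the sparsity, and COCA is optimal for it.

Three cases remain open. Our bounds on the threshold need not match when $d=s^{1+o(1)}$. We have not determined the dependence of $n^*(\alpha)$ on a growing $\lambda$. We also do not know whether the term involving $s/b$ in Theorem 4.6 is needed.

## A Supporting Inequalities

Besides the inequalities of Hoeffding, Bernstein and Dvoretzky–Kiefer–Wolfowitz (DKW), we use the following known facts. Here $\boldsymbol g$ is a standard Gaussian vector.

**(F1)** (Vitale, 1996.) For a bounded set $\mathcal Y\subset\mathbb R^n$,
$$\mathbb E\exp\sup_{\boldsymbol y\in\mathcal Y}\{\langle\boldsymbol g,\boldsymbol y\rangle-\|\boldsymbol y\|_2^2/2\}\le\exp\mathbb E\sup_{\boldsymbol y\in\mathcal Y}\langle\boldsymbol g,\boldsymbol y\rangle.$$

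**(F2)** (Variational inequality.) $\mathbb E_QZ\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^Z$.

**(F3)** (Talagrand's inequality; Bousquet, 2002.) Let $\delta$ be the supremum of the absolute deviations of sample means over a separable class of functions bounded by $M$ with variances at most $v$. Then $\delta\le2\mathbb E\delta+C(\sqrt{vt/n}+Mt/n)$ with probability at least $1-e^{-t}$.

**(F4)** (Tsybakov, 2009, Chapter 2.) If $N\ge4$ and $n\,\mathrm{KL}(P_i\|P_0)\le\frac14\log N$ for some $P_0$ and all $i$, then every test among $P_1,\dots,P_N$ based on $n$ observations has maximal error at least $1/4$. Every test between two laws has maximal error at least $\frac14\exp\{-n\,\mathrm{KL}(P_1\|P_2)\}$.

**(F5)** (Chen et al., 2015, Theorem 1.) If $\boldsymbol Z$ is centered Gaussian with unit variances and covariance at most $\lambda\mathbf I$, then $\mathbb E\prod_jf_j(Z_j)\le\prod_j\{\mathbb Ef_j(Z_j)^\lambda\}^{1/\lambda}$ for nonnegative $f_j$.

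Write $Y\in\mathcal E$ if $Y\ge0$ and $\mathbb P(Y>Cx)\le2e^{-x}$ for all $x\ge0$.

**Lemma A.1.** Let $Y_1,\dots,Y_N\in\mathcal E$ be arbitrarily dependent, $1\le k\le N$, $t\ge0$ and $p:=2\{\log(eN/k)+t\}$. With probability at least $1-e^{-t}$, every $T$ with $|T|\le k$ satisfies $\sum_TY_j^2\le Ckp^2$ and $\sum_TY_j\le Ckp$.

*Proof.* We have $\mathbb EY_j^p\le(Cp)^p$. By Markov's inequality, $\sum_jY_j^p\le Ne^t(Cp)^p$ with the stated probability. On that event,
$$\Big(k^{-1}\sum_TY_j^2\Big)^{1/2}\le\Big(k^{-1}\sum_jY_j^p\Big)^{1/p}\le Cp.$$
The second bound follows by Cauchy–Schwarz. □

**Lemma A.2.** Let $\mathbf A\in[-1,1]^{n\times N}$, $B\ge1$ and $0<\tau\le1$, and let $\boldsymbol\pi$ be a positive probability vector. Let $\mathcal F$ be a nonempty set of vectors $\boldsymbol f=\mathbf A\boldsymbol\mu$, where $\boldsymbol\mu$ is a probability vector, $\mathrm{KL}(\boldsymbol\mu\|\boldsymbol\pi)\le B$ and $\|\boldsymbol f\|_2^2\le n\tau^2$. Then, with $\ell:=\log(e/\tau)$,
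$$\mathbb E\sup_{\boldsymbol f\in\mathcal F}\Big|\sum_ig_if_i^2\Big|\le C\tau\sqrt{nB\ell}.$$

*Proof.* We approximate $\boldsymbol f$ by multiplicative updates, a covering device that goes back at least to Zhang (2002).

*Step 1: paths.* Put $a_m:=2^{-m}$ and $p_m:=\tau^2a_m^4$. A path starts at $\boldsymbol\nu=\boldsymbol\pi$ and runs through stages $m=1,2,\dots$. In stage $m$, an instruction either ends the stage or is a pair $(i,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$. Such a pair multiplies each $\nu_j$ by $\exp(\sigma a_mA_{ij})$ and renormalizes.

Under the reference law $\Pi$, each instruction ends the stage with probability $1/2$ and is otherwise a uniform pair.

Given $\boldsymbol f=\mathbf A\boldsymbol\mu$, define a second law $Q$. Call $i$ violated if $|f_i-(\mathbf A\boldsymbol\nu)_i|>a_m$. If at most $np_m$ indices are violated, end the stage. Otherwise choose a violated $i$ uniformly and take $\sigma=\mathrm{sign}\{f_i-(\mathbf A\boldsymbol\nu)_i\}$. By Hoeffding's lemma, this update lowers $\mathrm{KL}(\boldsymbol\mu\|\boldsymbol\nu)$ by
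$$\sigma a_mf_i-\log\sum_j\nu_je^{\sigma a_mA_{ij}}\ge a_m^2/2.$$
Hence the numbers $k_m$ of updates in the stages satisfy $\sum_mk_ma_m^2\le2B$.

Let $D_m$ be the relative entropy of $Q$ with respect to $\Pi$ on the first $m$ stages. An update in these stages has likelihood ratio at most $4/p_m$, and ending a stage has ratio $2$. Thus $D_m\le C(\ell+m)\,\mathbb E_Q(k_1+\dots+k_m+m)$, and
$$\sum_m\frac{a_m^2D_m}{\ell+m}\le CB.\tag{A.1}$$

*Step 2: increments.* Let $\boldsymbol\phi^0=\mathbf 0$. Obtain $\boldsymbol\phi^m$ from $\mathbf A\boldsymbol\nu$ at the end of stage $m$ by setting entries of magnitude at most $2a_m$ to zero. With entrywise squares, put
$$\boldsymbol\delta^m:=\boldsymbol\phi^m-\boldsymbol\phi^{m-1},$$
$$\boldsymbol y^m(\boldsymbol f):=(\boldsymbol f-\boldsymbol\phi^{m-1})^2-(\boldsymbol f-\boldsymbol\phi^m)^2=\boldsymbol\delta^m\circ(2\boldsymbol f-\boldsymbol\phi^m-\boldsymbol\phi^{m-1}).$$
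Suppose $i$ is not violated at the end of stage $m$. Then $|f_i-\phi_i^m|\le3a_m$, and $\phi_i^m=0$ if $|f_i|\le a_m$. Both statements also hold for $m=0$ and every $i$. Under $Q$, at most $17np_m$ indices are violated at the end of stage $m-1$ or $m$, and on these $|\delta_i^m|\le2$ and $|y_i^m|\le4$. Therefore
$$\|\boldsymbol\delta^m\|_2^2+a_m^{-2}\|\boldsymbol y^m(\boldsymbol f)\|_2^2\le CV_m,\qquad V_m:=a_m^2\big(\#\{i:|f_i|>a_m\}+n\tau^2\big).\tag{A.2}$$
Note that $\sum_mV_m\le2n\tau^2$ and $V_m\le2na_m^2$. With $w_m:=\min(1,a_m/\tau)$, we have
$$\sum_mV_m/w_m\le Cn\tau^2,\qquad\sum_mw_m\le C\ell,\qquad(\ell+m)w_m\le C\ell.\tag{A.3}$$

*Step 3: summation.* For fixed $\boldsymbol\delta$ and every $x>0$, (F2) and Jensen's inequality give
$$\mathbb E\sup_{\mathcal F}\langle\boldsymbol g,\boldsymbol\delta\circ\boldsymbol f\rangle\le B/x+x\|\boldsymbol\delta\|_2^2/2.$$
So this expectation is at most $\sqrt{2B}\|\boldsymbol\delta\|_2$. Fix $\eta>0$, put $\kappa_m:=\eta/(w_ma_m^2)$, and define
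$$Z_m:=\sup_{\boldsymbol f'\in\mathcal F}\Big\{\kappa_m\langle\boldsymbol g,\boldsymbol y^m(\boldsymbol f')\rangle-\frac{\kappa_m^2}2\|\boldsymbol y^m(\boldsymbol f')\|_2^2\Big\}-2\kappa_m\sqrt{2B}\|\boldsymbol\delta^m\|_2.$$
This depends only on $\boldsymbol g$ and the first $m$ stages. By (F1), $\mathbb E_{\boldsymbol g}e^{Z_m}\le1$ for each path. Hence $W_m:=\log\mathbb E_\Pi e^{Z_m}$ has $\mathbb EW_m\le0$, and it does not depend on $\boldsymbol f$.

By (F2), $\mathbb E_QZ_m\le D_m+W_m$. Use (A.2) and $2\sqrt{2B}\|\boldsymbol\delta^m\|_2\le\eta\|\boldsymbol\delta^m\|_2^2/w_m+2Bw_m/\eta$ to get
$$\mathbb E_Q\langle\boldsymbol g,\boldsymbol y^m(\boldsymbol f)\rangle\le\frac{D_m+W_m}{\kappa_m}+\frac{C\eta V_m}{w_m}+\frac{2Bw_m}\eta.$$
Take $M$ with $np_M<1$, so that no index is violated at the end of stage $M$. Summing over $m\le M$ and using (A.1) and (A.3) gives, for every $\boldsymbol f\in\mathcal F$,
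$$\sum_ig_if_i^2\le C\eta n\tau^2+\frac{CB\ell}\eta+\sum_{m\le M}\frac{W_m}{\kappa_m}+9a_M^2\|\boldsymbol g\|_1.$$
Take the supremum and the expectation, let $M\to\infty$, and optimize $\eta$. This proves the bound without absolute values. By symmetry, inserting them at most doubles the bound and adds $\mathbb E|\sum_ig_if_i^2|\le\tau\sqrt n$ for one fixed $\boldsymbol f$. □

## B Main Proofs

### B.1 Proof of Lemma 4.1

*The sine transformation.* Schur's inequality gives $\|\mathbf O^{\circ m}\|_2\le\|\mathbf O\|_2$ for $m\ge1$. Expanding $\psi$ yields
$$\|\mathbf R-\tfrac\pi3\mathbf O\|_2\le\{2\sinh(\pi/6)-\pi/3\}\|\mathbf O\|_2\le0.05\|\mathbf O\|_2.$$
Consequently,
$$\|\mathbf O\|_2\le2\lambda,\qquad\mathbf R+\lambda\mathbf I\succeq0.\tag{B.1}$$

Let $\mathbf W:=\psi'(\mathbf O)$ entrywise. If $\boldsymbol\zeta$ is the entrywise product of $2m$ independent copies of $\boldsymbol U/\sqrt3$, then $\mathbf O^{\circ2m}=9^m\mathbb E\boldsymbol\zeta\boldsymbol\zeta^T$. The cosine series therefore gives a representation
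$$\mathbf W=C_0\,\mathbb E(\sigma\boldsymbol\zeta\boldsymbol\zeta^T),\qquad|\sigma|=1,\quad\|\boldsymbol\zeta\|_\infty\le1,\quad C_0=\tfrac\pi3\cosh\tfrac\pi2<3.\tag{B.2}$$
In particular, $\|(\mathbf W\circ\mathbf M)_{TT}\|_2\le3\|\mathbf M_{TT}\|_2$ for every $\mathbf M$ and $T$.

Let $\mathbf U$ be the $n\times d$ matrix of the unobserved copies of $\boldsymbol U$, and $\overline{\mathbf O}:=\mathbf U^T\mathbf U/n$. By Taylor's theorem,
$$\boldsymbol\Gamma=\mathbf W\circ(\overline{\mathbf O}-\mathbf O)+\mathbf W\circ(\widehat{\mathbf O}-\overline{\mathbf O})+\mathbf N,\qquad|N_{jl}|\le C(\widehat O_{jl}-O_{jl})^2.\tag{B.3}$$
Each of the finitely many events below has probability at least $1-e^{-t}$.

*The first term.* Put $\delta:=\|\overline{\mathbf O}-\mathbf O\|_{(2s)}$. Take $\mathbf A=(\mathbf U,-\mathbf U,\mathbf 0)/\sqrt3$, with $2d+1$ columns, and $\boldsymbol\pi=(\frac1{4d},\dots,\frac1{4d},\frac12)$. For a $2s$-sparse unit vector $\boldsymbol v$ with positive and negative parts $\boldsymbol v_\pm$, set
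$$\boldsymbol\mu=\big(\boldsymbol v_+/\sqrt{2s},\ \boldsymbol v_-/\sqrt{2s},\ 1-\|\boldsymbol v\|_1/\sqrt{2s}\big).$$
Then $\mathbf A\boldsymbol\mu=\mathbf U\boldsymbol v/\sqrt{6s}$ and $\mathrm{KL}(\boldsymbol\mu\|\boldsymbol\pi)\le\log\sum_j\mu_j^2/\pi_j\le2H$.

Conditionally on $\mathbf U$, Lemma A.2 applies with $\tau^2=\min\{1,(2\lambda+\delta)/(6s)\}$, for which $\log(e/\tau)\le2L$. Gaussian symmetrization and Jensen's inequality give
$$\mathbb E\delta\le C\{sLH(\lambda+\mathbb E\delta)/n\}^{1/2}.$$
Solve this inequality and apply (F3) with $M=6s$ and $v=12s\lambda$. Since $\lambda n\ge s(LH+t)$,
$$\delta\le C\{\lambda s(LH+t)/n\}^{1/2},\qquad\|\overline{\mathbf O}\|_{(2s)}\le C\lambda.\tag{B.4}$$

*The other two terms.* We have $\widehat{\mathbf O}=\widehat{\mathbf U}^T\widehat{\mathbf U}/n$, where $\widehat U_{ij}=\sqrt3(2r_{ij}-n-1)/\sqrt{n^2-1}$ and $r_{ij}$ is the rank of $x_{ij}$. Let $\xi_j$ be the Euclidean norm of column $j$ of $\widehat{\mathbf U}-\mathbf U$. With $\widehat F_j$ the empirical distribution function,
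$$|\widehat U_{ij}-U_{ij}|\le C\|\widehat F_j-F_j\|_\infty+C/n.$$
The DKW inequality gives $\xi_j^2\in\mathcal E$. Also $|\widehat O_{jl}-\overline O_{jl}|\le C(\xi_j+\xi_l)/\sqrt n$, so Hoeffding's inequality gives
$$n(\widehat O_{jl}-O_{jl})^2\in\mathcal E.\tag{B.5}$$

By Lemma A.1, uniformly over $|T|\le2s$,
$$\sum_T\xi_j^2\le Cs(H+t)\le C\lambda n,\qquad\|\mathbf N_{TT}\|_F^2\le\frac{Cs^2(H+t)^2}{n^2}\le\frac{C\lambda s(H+t)}n.\tag{B.6}$$
Expanding $\widehat{\mathbf U}^T\widehat{\mathbf U}$ around $\mathbf U$, and using (B.4) and (B.6), yields
$$\|(\widehat{\mathbf O}-\overline{\mathbf O})_{TT}\|_2^2\le\frac{C\lambda}n\sum_T\xi_j^2.$$
This proves (4.1).

*The error along $\boldsymbol\theta$.* Put $\boldsymbol z:=\{\mathbf W\circ(\overline{\mathbf O}-\mathbf O)\}\boldsymbol\theta$. Its $j$th entry is a centered average of copies of $U_j\sum_lW_{jl}\theta_lU_l$. This variable is bounded by $C\sqrt s$. Its second moment is at most $C\lambda$, by (B.1) and $|U_j|\le\sqrt3$. Bernstein's inequality gives $z_j^2\le C(\lambda Y_j/n+sY_j^2/n^2)$ for some $Y_j\in\mathcal E$. Thus, for $T\supseteq S$ with $|T|\le 2s$,
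$$\|(\boldsymbol\Gamma\boldsymbol\theta)_T\|_2^2\le C\sum_{j\in T}\Big\{\frac{\lambda(Y_j+\xi_j^2)}n+\frac{sY_j^2}{n^2}+\sum_{l\in S}N_{jl}^2\Big\}.$$
Lemma A.1 and (B.6) give (4.2).

For (4.3), first apply Lemma A.1 only to the variables indexed by $S$ and $S\times S$. The terms with $j\in S$ then total at most $C\lambda st/n$. Next apply it with $k=1$, which bounds all $Y_j$, $\xi_j^2$ and $n|N_{jl}|$ by $C(\log d+t)$. As $s(\log d+t)\le2\lambda n$, each remaining term is at most $C\lambda(\log d+t)/n$. □

### B.2 Proofs of Theorems 4.2 and 4.4

Write $\widetilde{\boldsymbol\theta}=\beta\boldsymbol\theta+\boldsymbol u$ with $\boldsymbol u\perp\boldsymbol\theta$. Then $\|\boldsymbol u\|_2=\sin\angle(\widetilde{\boldsymbol\theta},\boldsymbol\theta)$, and $\boldsymbol u$ is supported on $T:=S\cup\mathrm{supp}(\widetilde{\boldsymbol\theta})$. Since $\boldsymbol\theta$ is feasible in (3.1),
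$$\|\boldsymbol u\|_2^2\,\boldsymbol\theta^T\widehat{\mathbf R}\boldsymbol\theta-\boldsymbol u^T\widehat{\mathbf R}\boldsymbol u\le2\beta\,\boldsymbol u^T\widehat{\mathbf R}\boldsymbol\theta.\tag{B.7}$$
The left side is at least $(\Delta-2\|\boldsymbol\Gamma\|_{(2s)})\|\boldsymbol u\|_2^2$, and $\boldsymbol u^T\widehat{\mathbf R}\boldsymbol\theta=\boldsymbol u^T\boldsymbol\Gamma\boldsymbol\theta$.

If $n\ge C\lambda s(LH+t)/\Delta^2$, Lemma 4.1 applies and gives $\|\boldsymbol\Gamma\|_{(2s)}\le\Delta/4$. Hence
$$\sin\angle(\widetilde{\boldsymbol\theta},\boldsymbol\theta)\le4\|(\boldsymbol\Gamma\boldsymbol\theta)_T\|_2/\Delta.\tag{B.8}$$
With (4.2), this proves the tail bound of Theorem 4.2 for $t\le cn\Delta^2/(\lambda s)$. For larger $t$ the asserted error bound exceeds one. Integration gives the expectation bound.

For Theorem 4.4, take $t=\log(C/\alpha)$. Since $b^{-2}\ge s$ and $\Delta\le\lambda$, its hypothesis implies the conditions for (B.8) and (4.3). Suppose $\widetilde{\boldsymbol\theta}$ has the wrong support. It then omits $m\ge1$ elements of $S$, and $|T\setminus S|\le m$. The distance from $\boldsymbol\theta$ to the line through $\widetilde{\boldsymbol\theta}$ is at least $b\sqrt m$. Therefore
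$$mb^2\le C\lambda(st+m\log d)/(n\Delta^2),$$
which contradicts the hypothesis. □

### B.3 Proof of Theorem 4.3

We first construct two families in $\mathcal M(s,2,\Delta)$, assuming $s\ge32$, $d\ge8s$ and $\Delta\le1/11$. Unused coordinates are filled with independent continuous variables. Since $\sin\angle$ is a metric on lines, a testing error of $1/4$ among eigenvectors separated by $\epsilon$ implies risk at least $\epsilon^2/16$.

**A Gaussian family.** For a unit vector $\boldsymbol v\perp\boldsymbol e_1$, take the centered Gaussian law with correlation matrix
$$\mathbf R=\mathbf I+\Delta(\boldsymbol e_1\boldsymbol v^T+\boldsymbol v\boldsymbol e_1^T).\tag{B.9}$$
Here $\lambda_1=1+\Delta$, $\lambda_2=1$ and $\boldsymbol\theta=(\boldsymbol e_1+\boldsymbol v)/\sqrt2$. Conditioning on $X_2,\dots,X_d$ shows that two such laws have relative entropy
$$\frac{\Delta^2\|\boldsymbol v-\boldsymbol v'\|_2^2}{2(1-\Delta^2)}\le\Delta^2\|\boldsymbol v-\boldsymbol v'\|_2^2.$$
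The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) supplies at least $\max(4,e^{csH})$ nonnegative $(s-2)$-sparse unit vectors $\boldsymbol z\in\mathbb R^{d-2}$ at mutual distance at least $c$. Take $\boldsymbol v=(0,\sqrt{1-\epsilon^2},\epsilon\boldsymbol z)$ with $\epsilon^2=c\min\{1,sH/(n\Delta^2)\}$. By (F4), the risk is at least $c\epsilon^2$.

**A family on quadrics.** Define integers $k,h,r$ by
$$2^{k-1}<s\le2^k,\qquad h=\min\{k-2,\lfloor\log_2(d/s)\rfloor\},\qquad r=\lfloor h^{-1}\log_2(d/s)\rfloor.$$
Then $h\ge3$ and $r\ge1$. For $x\in\mathbb F_2^k$, let $x'$ be its first $h$ coordinates. Choose a set $\Omega\subseteq\mathbb F_2^k$ of size $s$ consisting of whole fibers $\mathbb F_2^h\times\{x''\}$ and at most one partial fiber. Then
$$\text{a nonzero linear functional of }x'\text{ vanishes on at most }s/2+2^{h-1}\le3s/4\text{ points of }\Omega.\tag{B.10}$$

In the group $G:=\mathbb F_2^k\times(\mathbb F_2^h)^r$, index the variables by
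$$\mathcal A:=\{(x,y_1,\dots,y_r):\ x\in\Omega,\ \langle x',y_l\rangle=0\text{ for every }l\}.$$
This is possible because $|\mathcal A|\le s2^{rh}\le d$.

A hypothesis is a tuple $M=(M_1,\dots,M_r)$ of symmetric $h\times h$ matrices over $\mathbb F_2$ with zero diagonal. There are $N=2^{rh(h-1)/2}\ge8$ hypotheses, and $\log N\ge cH\min(\log s,H)$. Associate with $M$ the subspace
$$V_M:=\{(x,M_1x',\dots,M_rx'):x\in\mathbb F_2^k\}.$$
Since $\langle x',M_lx'\rangle=0$, the coset $V_M+(0,c_1,\dots,c_r)$ meets $\mathcal A$ exactly over those $x\in\Omega$ with $\langle x',c_l\rangle=0$ for all $l$. Thus $|V_M\cap\mathcal A|=s$. By (B.10), every other coset meets $\mathcal A$ in at most $3s/4$ points. Likewise, $|V_M\cap V_{M'}\cap\mathcal A|\le3s/4$ for $M\ne M'$.

Set $\gamma=11\Delta\le1$. Draw $w\in G$ with density
$$1+\gamma\{I(w\in V_M^\perp)-2^{-k}\}$$
relative to the uniform law. Independently, draw a uniform sign $\sigma$ and independent variables $\xi_u$ uniform on $(0,1)$. Let $P_M$ be the law of
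$$X_u=\sigma(-1)^{\langle u,w\rangle}\xi_u,\qquad u\in\mathcal A.$$
Every margin is uniform on $(-1,1)$. Orthogonality of characters gives, for $u\ne v$,
$$O_{uv}=\tfrac34\gamma2^{-k}I(u+v\in V_M).$$

So $\mathbf R$ is block diagonal along the cosets of $V_M$, with common off-diagonal entry $\rho=\psi(\frac34\gamma2^{-k})$. A block of size $m$ has largest eigenvalue $1+(m-1)\rho$. Since $x\le\psi(x)\le\pi x/3$ on $[0,1]$,
$$\lambda_1=1+(s-1)\rho\le2,\qquad\lambda_1-\lambda_2\ge s\rho/4\ge3\gamma/32\ge\Delta.$$
The leading eigenvector is the normalized indicator of $V_M\cap\mathcal A$. Two such vectors have inner product at most $3/4$.

Let $P_0$ correspond to uniform $w$. By data processing and the chi-squared bound on relative entropy,
$$\mathrm{KL}(P_M\|P_0)\le\gamma^22^{-k}\le C\Delta^2/s.$$
By (F4), every test among the $P_M$ has maximal error at least $1/4$, and the risk is at least $c$, whenever
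$$n\le csH\min(\log s,H)/\Delta^2.\tag{B.11}$$

**General $\lambda$.** Let $\kappa=\lfloor\lambda/32\rfloor$. Build the two families with parameters $s'=\lfloor s/\kappa\rfloor$, $d'=\lfloor d/\kappa\rfloor$ and $\Delta'=\Delta/\kappa$. These satisfy the assumptions above when $\Delta\le\lambda/704$.

Now repeat each coordinate $\kappa$ times. This replaces $\mathbf R$ by $\mathbf R\otimes\mathbf 1\mathbf 1^T$ and multiplies the nonzero eigenvalues and the sparsity by $\kappa$. Angles and relative entropies are unchanged. Padding to dimension $d$ adds eigenvalues equal to one, which preserves the gap because $\lambda_2\ge1$ in both families. The resulting laws lie in $\mathcal M(s,\lambda,\Delta)$. Finally,
$$s'/\Delta'^2\ge c\lambda s/\Delta^2,\qquad\log s'\ge cL,\qquad\log(ed'/s')\ge cH.$$
Both assertions follow. □

### B.4 Proof of Theorem 4.5

It suffices to prove that each of the three terms is necessary.

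The laws $P_M$ above belong to $\mathcal M_b(s,2,\Delta)$ and have distinct supports. So (B.11) gives the first term.

For the term $\log d/b^2$, use (B.9). Give $\boldsymbol v$ equal positive entries on $s-2$ fixed coordinates, and the entry $\sqrt2b$ on one of the remaining $d-s+1$ coordinates other than the first. These laws lie in $\mathcal M_b(s,2,\Delta)$ and have pairwise relative entropy at most $4\Delta^2b^2$. Now apply (F4).

For the term $s\log(1/\alpha)/b^2$, we construct two laws.

**A four-dimensional matrix.** Let $q=1/10$, $p=\sqrt{q^2+b}$ and $0<\gamma\le1$. Define a symmetric matrix $\mathbf K$ by requiring that $2\mathbf I-\mathbf K$ have the quadratic form
$$(x_3-px_1+qx_2)^2+(x_4+qx_1-px_2)^2+2\gamma(qx_1-px_2)^2.\tag{B.12}$$
Explicitly,
$$\mathbf K=\begin{pmatrix}2-p^2-(1+2\gamma)q^2&2(1+\gamma)pq&p&-q\\2(1+\gamma)pq&2-q^2-(1+2\gamma)p^2&-q&p\\p&-q&1&0\\-q&p&0&1\end{pmatrix}.$$
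By (B.12), its largest eigenvalue is $2$, with eigenvector $(p,q,b,0)$. This vector has norm at most $1/5$.

On the subspace $x_1=0$, the three linear forms in (B.12) define a map whose inverse has norm at most $C$. So (B.12) is at least $c\gamma\|\boldsymbol x\|_2^2$ there. By Courant–Fischer, the eigengap of $\mathbf K$ is at least $c\gamma$. Choose $\gamma=C\Delta\le1$ so that it is at least $\Delta$. We also record that
$$0.9\le K_{ii}-1\le1\ \ (i=1,2),\qquad0\le K_{12}\le0.06,\qquad K_{11}-K_{22}=2\gamma b.\tag{B.13}$$

**The correlation matrices.** Write $s=2m+l$ with $l\in\{1,2\}$, so $m\ge15$. Take disjoint index sets $A_1,A_2$ of size $m$ and $B_1,B_2$ of size $l$. Let $\mathbf R$ have unit diagonal and the following off-diagonal entries:

- $(K_{ii}-1)/(m-1)$ within $A_i$;
- $K_{12}/m$ between $A_1$ and $A_2$;
- $K_{i,2+j}/\sqrt{ml}$ between $A_i$ and $B_j$;
- zero elsewhere.

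On the span of the four normalized indicators, $\mathbf R$ acts as $\mathbf K$. Its other eigenvalues are at most one. Hence $\lambda_1=2$, the gap is at least $\Delta$, and $S=A_1\cup A_2\cup B_1$. The loadings are at least $1/(2\sqrt m)$ on $A_1\cup A_2$ and at least $5b/\sqrt2$ on $B_1$. All are therefore at least $b$.

Let $\mathbf R'$ be obtained by exchanging $K_{11}$ and $K_{22}$. This is the same as exchanging $A_1$ with $A_2$ and $B_1$ with $B_2$. So $\mathbf R'$ satisfies the same constraints, with support $A_1\cup A_2\cup B_2$.

**The laws.** Put
$$\omega_0=\psi^{-1}(K_{12}/m),\qquad\omega_i=\psi^{-1}\{(K_{ii}-1)/(m-1)\}-\omega_0\quad(i=1,2).$$
The derivative of $\psi^{-1}$ lies in $[0.9,1.2]$, and $\psi^{-1}(x)\le x$ on $[0,1]$. By (B.13),
$$\omega_1,\omega_2\ge\frac1{2m},\qquad\omega_0+\omega_1+\omega_2<\frac12,\qquad|\omega_1-\omega_2|\le\frac{C\gamma b}m.$$
Let $P$ be the following mixture of laws with uniform margins.

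- With weights $\omega_0,\omega_1,\omega_2$, all coordinates in $A_1\cup A_2$, in $A_1$, or in $A_2$, respectively, equal one common variable. The other coordinates are independent.
- With weight $1/2$, use the Gaussian copula with correlations $\psi\{2\psi^{-1}(R_{uv})\}$ between $A_1\cup A_2$ and $B_1\cup B_2$, and no other correlations. This is a valid copula, since the off-diagonal block has Frobenius norm at most $2\sqrt{2(p^2+q^2)}<1$.
- With the remaining weight, all coordinates are independent.

For fixed margins, $\mathbf O$ is linear in the law. Hence $\psi(\mathbf O)=\mathbf R$ under $P$. Exchanging the weights $\omega_1$ and $\omega_2$ gives a law $P'$ with matrix $\mathbf R'$. Even if the mixture component were observed, we would have
$$\mathrm{KL}(P\|P')\le(\omega_1-\omega_2)^2(\omega_1^{-1}+\omega_2^{-1})\le C\Delta^2b^2/s.$$
By (F4), $\alpha\ge\frac14\exp(-Cn\Delta^2b^2/s)$. Since $\alpha\le1/16$, this gives $n\ge cs\log(1/\alpha)/(\Delta^2b^2)$. □

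### B.5 Proof of Theorem 4.6

The hypothesis implies $n\ge C's\log d$. Let $\mathbf V$ be the U-statistic with kernel $3\,\mathrm{sign}(\boldsymbol x_1-\boldsymbol x_2)\,\mathrm{sign}(\boldsymbol x_1-\boldsymbol x_3)^T$. Then $\mathbb E\mathbf V=\mathbf O$ and $\|\widehat{\mathbf O}-\mathbf V\|_{\max}\le C/n$ (Hoeffding, 1948). By (B.3) and (B.5), with probability at least $1-1/(3d)$,
$$\|\boldsymbol\Gamma-\mathbf W\circ(\mathbf V-\mathbf O)\|_{(2s)}\le Cs\log d/n.$$

Each sign vector in the kernel has the law of $\mathrm{sign}(\boldsymbol Z)$, where $\boldsymbol Z\sim N_d(\mathbf 0,\mathbf R)$. By (F5),
$$\mathbb Ee^{\langle\boldsymbol u,\mathrm{sign}(\boldsymbol Z)\rangle}\le\prod_j\cosh(\lambda u_j)^{1/\lambda}\le e^{\lambda\|\boldsymbol u\|_2^2/2}.$$
Together with (B.2), this shows that for unit vectors $\boldsymbol u,\boldsymbol v$ the kernel of $\boldsymbol u^T(\mathbf W\circ\mathbf V)\boldsymbol v$ has subexponential norm at most $C\lambda$. Write the U-statistic as an average of means over disjoint triples. Jensen's inequality and Bernstein's argument then give
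$$\mathbb P\big[|\boldsymbol u^T\{\mathbf W\circ(\mathbf V-\mathbf O)\}\boldsymbol v|>C\lambda(\sqrt{x/n}+x/n)\big]\le2e^{-x}.$$

Let $\mathbf G$ be the pseudoinverse of $\lambda_1\mathbf I-\mathbf R_{SS}$, padded with zeros. Set $\boldsymbol w_j=\mathbf G\boldsymbol e_j$ for $j\in S$, and $\boldsymbol w_j=\boldsymbol e_j+\mathbf G\mathbf R\boldsymbol e_j$ otherwise. Each $\boldsymbol w_j$ is deterministic, is supported on $S\cup\{j\}$, and has norm at most $C'$. Take union bounds over these vectors and over a $1/4$-net for each support of size at most $2s$. With probability at least $1-1/d$,
$$\epsilon:=\|\boldsymbol\Gamma\|_{(2s)}\le C'\sqrt{\frac{s\log d}n},\qquad\max_j|\boldsymbol w_j^T\boldsymbol\Gamma\boldsymbol\theta|\le C'\eta,\qquad\eta:=\sqrt{\frac{\log d}n}+\frac{s\log d}n.$$

Let $\boldsymbol\theta^\circ$ be the leading unit eigenvector of $\widehat{\mathbf R}_{SS}$, suitably signed and padded with zeros. The first order expansion of a simple eigenvector gives $\|\boldsymbol\theta^\circ-\boldsymbol\theta-\mathbf G\boldsymbol\Gamma\boldsymbol\theta\|_2\le C'\epsilon^2$. Since $(\mathbf R\boldsymbol\theta)_j=0$ outside $S$, it follows that
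$$\max_{j\in S}|\theta_j^\circ-\theta_j|\le C'\eta,\qquad\max_{j\notin S}|(\widehat{\mathbf R}\boldsymbol\theta^\circ)_j|\le C'\eta.$$

Suppose $\widetilde{\boldsymbol\theta}$ omits $m\ge1$ elements of $S$. Write $\widetilde{\boldsymbol\theta}=\beta\boldsymbol\theta^\circ+\boldsymbol u$ with $\boldsymbol u\perp\boldsymbol\theta^\circ$. Then (B.7) holds with $\boldsymbol\theta^\circ$ in place of $\boldsymbol\theta$.

Because $|\langle\boldsymbol u,\boldsymbol\theta\rangle|\le C'\epsilon\|\boldsymbol u\|_2$, its left side is at least $(\Delta-C'\epsilon)\|\boldsymbol u\|_2^2\ge\Delta\|\boldsymbol u\|_2^2/2$. On its right side, the coordinates in $S$ contribute zero, and at most $m$ other coordinates contribute. Hence $\|\boldsymbol u\|_2\le C'\eta\sqrt m$.

On the other hand, $\|\boldsymbol u\|_2=\sin\angle(\widetilde{\boldsymbol\theta},\boldsymbol\theta^\circ)\ge(b-C'\eta)\sqrt m$. Thus $b\le C'\eta$, contradicting the hypothesis. □

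### B.6 Proof of Theorem 4.7

Here $k$ and $\gamma$ are as in Section 3.2. Apply (B.5), and apply Lemma 4.1 with sparsity $\min(2k,d)$ and $t=C\log d$. Since $n\ge C's^2\log d$, with probability at least $1-1/d$,
$$\|\boldsymbol\Gamma\|_{\max}\le C\sqrt{\frac{\log d}n},\qquad\|\boldsymbol\Gamma\|_{(3k)}\le\frac\Delta2,\qquad\eta:=\max_{T\supseteq S,\,|T|\le3k}\|(\boldsymbol\Gamma\boldsymbol\theta)_T\|_2\le C'\sqrt{\frac{s\log d}n}.$$

For any $\boldsymbol x$, an entry in $S$ discarded by $\mathrm{TRC}$ is no larger in magnitude than $k-s$ retained entries outside $S$. Its magnitude is therefore at most $\|\boldsymbol x-\boldsymbol\theta\|_2/\sqrt{k-s}$. This gives
$$\|\mathrm{TRC}(\boldsymbol x)-\boldsymbol\theta\|_2\le(1+\gamma)\|\boldsymbol x-\boldsymbol\theta\|_2.\tag{B.14}$$

Since $\boldsymbol\theta\boldsymbol\theta^T$ is feasible in Step 1, the solution $\mathbf Y$ satisfies
$$\tfrac\Delta2\|\mathbf Y-\boldsymbol\theta\boldsymbol\theta^T\|_F^2\le\Delta(1-\boldsymbol\theta^T\mathbf Y\boldsymbol\theta)\le\mathrm{Tr}\{\mathbf R(\boldsymbol\theta\boldsymbol\theta^T-\mathbf Y)\}\le2s\|\boldsymbol\Gamma\|_{\max}.$$
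The leading eigenvector of $\mathbf Y$ gives its nearest rank-one projection. Put $\sigma_i:=\sin\angle(\boldsymbol v_i,\boldsymbol\theta)$. By (B.14) and the condition on $n$, we have $\sigma_0^2\le\gamma$ and $2\eta\le\gamma^{3/2}$.

Suppose $\sigma_i^2\le\gamma$. Rescale $\boldsymbol v_i$ to $\boldsymbol\theta+\boldsymbol u$ with $\boldsymbol u\perp\boldsymbol\theta$, so that $\|\boldsymbol u\|_2\le(1+\gamma)\sigma_i$. Let $T$ be the union of the supports of $\boldsymbol\theta$, $\boldsymbol v_i$ and $\boldsymbol v_{i+1}$. Let $\boldsymbol x$ be $(\widehat{\mathbf R}+\lambda\mathbf I)(\boldsymbol\theta+\boldsymbol u)/(\lambda_1+\lambda)$ with its entries outside $T$ set to zero. By (B.1),
$$\|\boldsymbol x-\boldsymbol\theta\|_2\le\frac{(\lambda_2+\lambda+\Delta/2)\|\boldsymbol u\|_2+\eta}{\lambda_1+\lambda}\le(1-4\gamma)\|\boldsymbol u\|_2+\eta.$$
The vector $\boldsymbol v_{i+1}$ is proportional to $\mathrm{TRC}(\boldsymbol x)$, so (B.14) gives $\sigma_{i+1}\le(1-\gamma)\sigma_i+2\eta\le\sqrt\gamma$. By induction, the final error is at most $1/n+2\eta/\gamma$.

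If $n\ge C's\log d/b^2$, then $\|\breve{\boldsymbol\theta}-\boldsymbol\theta\|_2<b/2$ for a suitable sign. This proves the selection claim. □
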